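# $d$-Step-Ahead Adaptive Control and the Price of Delay: Optimal Exponents for the Noise Gain and the Robustness Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several discrete-time adaptive controllers are known to satisfy linear-like convolution bounds. We determine how fast the best such bound grows with the delay. Consider single-input single-output plants of bounded order, with parameters in a compact set, a non-zero high frequency gain, no unstable pole-zero cancellation, and an unknown input delay of at most $d$. Suppose that the largest pole magnitude is $\rho>1$. If the plant is revealed to the designer, the optimal worst-case noise gain is $\rho^{d+o(d)}$. We prove that the optimal adaptive gain is $\rho^{2d+o(d)}$, whatever the order. The same holds for a known delay when the parameter set is the closure of its interior. The controller attaining this rate satisfies a convolution bound. It also tolerates parameter drift, and unmodelled dynamics driven by the output and the delayed input, of size $\rho^{-d-o(d)}$; this exponent is optimal even for a known nominal plant. In contrast, we give a first-order example in which the ideal projection algorithm, restricted to the convex hull of the admissible parameters, has a gain that is at least doubly exponential in $d$.

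## I. Introduction

An adaptive controller must learn about a plant while acting on it. An input delay hinders both tasks, since neither a correction nor an experiment has any effect until the delay has elapsed. Delays were already allowed in the stability proofs of around 1980 [1], [2]. Those results are asymptotic, and the fragility of the early designs [3] prompted a long search for guarantees on transients, noise and model error; see, e.g., [4].

A particularly strong guarantee is a *linear-like convolution bound*. Miller [5] and Miller and Shahab [6] obtained such bounds from the ideal projection algorithm. In [7], our starting point, Miller and Shahab did so for $d$-step-ahead control of minimum phase plants with a known delay and a known sign of the high frequency gain. Later papers treat tracking quality [8], non-convex parameter sets [9], robustness [10] and model reference control [11]. It is also known that any compact set of stabilizable systems can be stabilized by one nonlinear dynamic state feedback [12].

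These results do not tell us how small the closed-loop gain can be made. Quantitative answers are available for first-order plants without extra delay [13], [14] and for finite sets of plants [15]. For general systems, bounds which are exponential in the state dimension appear in [16], [17]. To our knowledge, the optimal dependence on the delay has not been determined.

Here we find it on the exponential scale. With $\rho>1$ the largest pole magnitude, and under Assumption 1 below, the optimal worst-case values are as follows.

| | Plant and delay known | Plant and delay unknown |
|---|---|---|
| Noise gain | $\rho^{d+o(d)}$ | $\rho^{2d+o(d)}$ |
| Robustness margin, in the sense of (16) | $\rho^{-d+o(d)}$ | $\rho^{-d+o(d)}$ |

Thus, **on this scale, adaptation doubles the delay in the noise gain and costs nothing in the robustness margin.** One controller attains both rates. It needs no convexity, no sign information and no minimum phase assumption. We also show that the controller of [7] can have a gain doubly exponential in $d$.

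The lower bound on the gain has a simple explanation: one delay passes before the effect of the input is seen, and a second before the resulting correction arrives. The harder point is that two delays suffice. The disturbance has unknown size and can imitate any admissible plant, so corrections may be based on a false model, and their errors could compound over many delays. We prevent this with a short probing signal. The model error is at most proportional to the noise divided by the size of the last probe to arrive. The effect of the inputs still in transit is at most about $\rho^{2d}$ times the size of that probe plus the noise. The probe size cancels from the product.

Several ingredients are borrowed. Excitation which scales with the closed-loop signals goes back at least to Kreisselmeier and Smith [18], and updating in blocks to work such as [19]. Large exploratory inputs are used against adversarial noise in [16], [17]; in [17] they give a margin much larger than the reciprocal of the gain. The question of how much uncertainty any feedback can tolerate is in the spirit of Xie and Guo [20].

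We finish with some notation. For a vector, $\|\cdot\|$ is the largest magnitude of an entry, and for a polynomial it is the largest magnitude of a coefficient. The Euclidean norm is $\|\cdot\|_2$ and the supremum norm of a signal is $\|\cdot\|_\infty$. Polynomials in $z^{-1}$ act on signals, with $z^{-1}$ the unit delay. A *zero* of such a polynomial $A$ is a number $p\neq0$ with $A(p^{-1})=0$.

## II. The Setup

The plant is
$$
Ay(t)=Bu(t-\tau)+w(t), \tag{1}
$$
where $A=1+\sum_{i=1}^n a_iz^{-i}$ and $B=\sum_{i=0}^m b_iz^{-i}$. The scalars $y$, $u$ and $w$ are the output, input and disturbance. The delay $\tau$ lies in $\{1,\dots,d\}$, and $\theta=(a_1,\dots,a_n,b_0,\dots,b_m)$ lies in a known set $\mathcal S$ which does not depend on $d$. Put $N:=\max\{n,m,1\}$.

**Assumption 1.** The set $\mathcal S$ is compact. For each $\theta\in\mathcal S$ we have $b_0\ne0$, and every common zero of $A$ and $B$ lies in the open unit disk.

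Let $\rho$ be the largest magnitude of a zero of $A$ over $\mathcal S$, and let $\underline\lambda<1$ be the largest magnitude of a common zero. Each is zero if there is no such zero.

**Remark 1.** Assumption 1 holds for every plant set allowed in [7]. It also holds for any compact set of coprime pairs with $b_0\neq 0$.

A *controller* is any causal rule which determines $u(t)$ from $y(0),\dots,y(t)$. Its *gain* on a given plant is the least $\gamma$ such that $|y(t)|+|u(t)|\le\gamma\|w\|_\infty$ for all $t$ and all bounded $w$. Let $\gamma_d$ be the infimum, over all controllers, of the worst gain over $\theta\in\mathcal S$ and $\tau\le d$. Let $\gamma_d^\circ\le\gamma_d$ be the same quantity when $\tau=d$ is known.

### A. Initialization

We take all signals to be zero for $t<0$. A non-zero initial condition $x_0$, made up of past inputs and outputs, is equivalent to an additional disturbance on $0\le t<d+N$ whose size is at most a constant times $\|x_0\|$.

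### B. The Non-Adaptive Benchmark

The vector
$$
x(t):=[\,y(t+\tau-1)\ \cdots\ y(t+\tau-N)\ \ u(t-1)\ \cdots\ u(t-N)\,]^T
$$
obeys the delay-free equation
$$
x(t+1)=F_\theta x(t)+G_\theta u(t)+e_1w(t+\tau), \tag{2}
$$
where $e_1$ is the first coordinate vector. The non-zero uncontrollable modes are the common zeros of $A$ and $B$. By compactness there are bounded gains $K_\theta$ for which the matrices $F_\theta+G_\theta K_\theta$ are exponentially stable, uniformly on $\mathcal S$.

Fix $\sigma$ and $r$ with $\max\{1,\rho\}<\sigma<r$. Throughout, $C$ denotes a constant which may change from line to line and **does not depend on $d$, $\tau$, $\theta$, time or the signals**.

Let $H$ be an admissible $A$, or a product of two of them. By compactness there is a constant $c_1$ such that, whenever $H\xi(s)=\omega(s)$ for $s>s_0$,
$$
|\xi(s)|\le c_1\sigma^{s-s_0}\max_{i\le s_0}|\xi(i)|+c_1\sum_{i=s_0+1}^s\sigma^{s-i}|\omega(i)|,\qquad s>s_0. \tag{3}
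$$
If the plant is known, then (3) shows that $x(t)$ can be predicted at time $t$ to within $C\sigma^d\|w\|_\infty$. Applying $K_\theta$ to the prediction gives a gain of at most $C\sigma^d$.

Conversely, let $p$ be a zero of $A$ with $|p|>1$, and let $f$ be the impulse response of $1/A$. Applying the polynomial $A/(1-pz^{-1})$ to $f$ gives $p^t$, so
$$
\max_{d-N\le j<d}|f(j)|\ge |p|^d/C. \tag{4}
$$
When $\tau=d$, no controller can alter this part of the response. Hence, for $\rho>1$, the worst non-adaptive gain over $\mathcal S$ is $\rho^{d+o(d)}$.

### C. A Probing Signal

We need a probe which reveals the delay, but whose length does not grow with $d$. Put $\ell_1:=(2N+1)(2N+2)$ and $\ell:=2\ell_1+4N+1$.

**Proposition 1.** *There is a constant $c_0>0$, depending only on $N$, with the following property. Given $d$, a time $t$, an amplitude $M\ge0$ and the inputs before time $t$, we can choose $u(t),\dots,u(t+\ell-1)\in[-M,M]$ so that*
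$$
\max_{t\le s<t+\ell}|Ru(s)|\ \ge\ \begin{cases}M\|R\|&\text{if }k=0,\\ c_0M|P(0)|/d&\text{if }1\le k\le d,\end{cases}
$$
*for every $R=P+z^{-k}Q$ with $P$ and $Q$ of degree at most $2N$. Here $P(0)$ is the constant coefficient of $P$.*

**Proof.** The first part of the probe has length $\ell_1$. It consists of $2N+2$ impulses of heights $Mv_i$ at times $s_i$, each preceded by $2N$ zeros. The second part consists of $\ell_1+2N$ zeros, an impulse of height $M$, and $2N$ more zeros.

If $k=0$, then the response to the second part displays every coefficient of $R$, multiplied by $M$. If $1\le k<\ell_1$, then $Ru=MP(0)$ at the last impulse.

If $k\ge\ell_1$, then $Ru(s_i)=MP(0)v_i+Qu(s_i-k)$, and the last term involves only inputs from before time $t$. As $Q$ varies, the vector of these terms stays in a known hyperplane $H_k\subset\mathbf R^{2N+2}$ through the origin. The points of $[-1,1]^{2N+2}$ within $c_0/d$ of $H_k$ have volume at most $Cc_0/d$. There are at most $d$ hyperplanes. So for small $c_0$ we can choose $v$ at distance at least $c_0/d$ from all of them. $\square$

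### D. Parameter Estimation

The controller is updated at the multiples of an integer $L\ge\ell$, which is fixed in (9). At an update time $t$, choose $(\hat\theta,\hat\tau)\in\mathcal S\times\{1,\dots,d\}$ to minimize
$$
\sum_{s=t-3L+1}^te(s)^2,\qquad e(s):=\hat Ay(s)-\hat Bu(s-\hat\tau). \tag{5}
$$
Ties are broken arbitrarily. Define a predicted output by
$$
\hat y(s)=y(s)\ \text{ for } s\le t-2L,\qquad \hat A\hat y(s)=\hat Bu(s-\hat\tau)\ \text{ for } s>t-2L. \tag{6}
$$
Form $\hat x_t(s)$ from $\hat y$, $u$ and $\hat\tau$ in the same way that $x(s)$ is formed from $y$, $u$ and $\tau$. Given the data at time $t$, computing $\hat x_t(s)$ for $s\ge t$ requires only the inputs before time $s$.

Starting the prediction at $t-2L$ is deliberate. It ensures that the response to a probe has been used by the estimator before it enters the initial condition of the predictor.

### E. The Control Law

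Suppose that (2), with $w=0$, starts from a state of norm at most $M$. Apply any $\ell$ inputs from $[-M,M]$, followed by the feedback $K_\theta$. There are constants $c_2\ge1$ and $\alpha\in(0,1)$, depending only on $\mathcal S$, such that after $j$ steps both the state and the input are bounded by $c_2\alpha^jM$.

Put $\epsilon:=1/(4c_2)$ and $Y(t):=\max_{s\le t}|y(s)|$. Let $M(t)=0$ for $t<0$, and at each update time set
$$
M(t):=\max\{M(t-L),\ \|\hat x_t(t)\|,\ \epsilon Y(t-2L)\}. \tag{7}
$$
The controller applies the probe of Proposition 1 with amplitude $M(t)$. It then applies $u(s)=K_{\hat\theta}\hat x_t(s)$ for $t+\ell\le s<t+L$. Consequently,
$$
\begin{aligned}
\|\hat x_t(t+j)\|&\le c_2\alpha^jM(t), && 0\le j\le L,\\
|u(t+j)|&\le c_2\alpha^jM(t), && 0\le j<L.
\end{aligned} \tag{8}
$$
We hold $M$ constant between updates. Thus $M$ is non-decreasing and $|u(s)|\le c_2M(s)$ for all $s$.

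Finally, put $c_3:=\frac{c_2}{1-\alpha}\big(1+c_1\max_{\mathcal S}\sum_i|b_i|\big)$ and choose $L\ge\ell$ so that
$$
c_2\alpha^L\le\tfrac14,\qquad c_3\sum_{i\ge1}(\sigma/r)^{iL}\le\tfrac12. \tag{9}
$$
Since $L$ does not depend on $d$, we allow $C$ to depend on $L$. The controller in the main result will be this one, applied to exponentially weighted signals.

## III. Preliminary Analysis

For an update time $t$ and $0\le j\le L$, define
$$
E(t,j):=\sigma^dY(t-2L)+\sum_{s=t-d-3L}^{t+j-1}\sigma^{t-s}M(s). \tag{10}
$$
This measures how large the state could become under the influence of past outputs and the inputs in transit.

### A. A Bound on the Prediction Error

**Proposition 2.** *Take any data generated with the above controller in the loop. Take any $\theta\in\mathcal S$ and $\tau\le d$, and define $w$ by (1). For an update time $t$, put*
$$
W_-:=\max_{t-3L<s\le t}|w(s)|,\qquad W_+:=\max_{t-3L<s<t+\tau+L}|w(s)|,
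$$
$$
\kappa:=\min\Big\{1,\ \frac{d\,W_-}{M(t-\tau-2L)}\Big\},
$$
*with $\kappa:=1$ if the denominator is zero. Then*
$$
\|x(t+j)-\hat x_t(t+j)\|\le C\kappa E(t,j)+C\sigma^dW_+,\qquad 0\le j\le L. \tag{11}
$$

**Proof.** By (5), $|e(s)|\le\sqrt{3L}\,W_-$ on the estimation window. Define
$$
\Delta:=z^{-\tau}\hat AB-z^{-\hat\tau}A\hat B.
$$
Eliminating $y$ from the definitions of $w$ and $e$ gives
$$
\Delta u=Ae-\hat Aw. \tag{12}
$$
Hence $|\Delta u(s)|\le CW_-$ for $t-2L<s\le t$.

Let $\tau_0:=\min\{\tau,\hat\tau\}$, and let $t'$ be the update time satisfying $t-\tau_0-2L<t'\le t-\tau_0-L$. The probe started at $t'$ has amplitude $M(t')\ge M(t-\tau-2L)$. Its time interval, shifted by $\tau_0$, lies in $(t-2L,t]$. We may therefore apply Proposition 1 to $R=z^{\tau_0}\Delta$, with $k=|\tau-\hat\tau|$.

**Case 1:** $\hat\tau\ne\tau$.

Here $|P(0)|\ge\min_{\mathcal S}|b_0|>0$, so $M(t')\le CdW_-$ and $\kappa\ge1/C$. Apply (3), with $s_0=t-2L$, to (1) and to (6). It shows that both $\|x(t+j)\|$ and $\|\hat x_t(t+j)\|$ are at most $CE(t,j)+C\sigma^dW_+$. This gives (11).

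**Case 2:** $\hat\tau=\tau$.

Here $\|\Delta\|M(t')\le CW_-$. Since also $\|\Delta\|\le C$, we have $\|\Delta\|\le C\kappa$. It follows that $|\Delta u(s)|\le C\kappa M(s-\tau)$ for every $s$.

Let $\hat e$ equal $e$ up to time $t-2L$ and zero afterwards. Then
$$
A\hat A(y-\hat y)=\Delta u+\hat Aw-A\hat e .
$$
The last two terms are bounded by $CW_+$ for $t-2L<s<t+\tau+L$. The signal $y-\hat y$ vanishes up to time $t-2L$. Now (3), with $H=A\hat A$, gives (11). $\square$

### B. A Crude Bound on the Inputs in Transit

The next bound holds no matter how erratic the estimates are.

**Proposition 3.** *When the controller is applied to (1), every update time $t$ satisfies*
$$
E(t,L)\le Cr^{2d}\big[M(t-\tau-2L)+\|w\|_\infty\big].
$$

**Proof.** Denote the bracket by $J$. Let $t_0$ be the last update time not exceeding $t-\tau-2L$, so that $t-t_0\le d+3L$.

By (7), $Y(t_0-2L)\le J/\epsilon$. Every input which affects the output up to time $t-2L$ is bounded by $c_2J$. Therefore (3) gives
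$$
Y(s-2L)\le C\sigma^{s-t_0}J,\qquad t_0\le s\le t. \tag{13}
$$

Now let $s\in(t_0,t]$ be an update time. Apply (3) to (6), and sum the input bound (8) over each block. This yields
$$
\|\hat x_s(s)\|\le C\sigma^dY(s-2L)+c_3\sum_{1\le i\le d/L+4}\sigma^{iL}M(s-iL).
$$
The terms with $s-iL\le t_0$ add up to at most $C\sigma^dJ$. Using (7), (13) and $c_3\sigma^L\ge1$, we obtain
$$
M(s)\le C\sigma^{d+s-t_0}J+c_3\sum_{i\ge1,\ s-iL>t_0}\sigma^{iL}M(s-iL).
$$
By (9) and induction, $M(s)\le2Cr^{d+s-t_0}J$. Substitute this and (13) into (10), use $M(s)\le J$ for $s<t_0+L$, and sum the geometric series. $\square$

### C. A Bound on the Peak

**Proposition 4.** *When the controller is applied to (1),*
$$
|y(t)|+|u(t)|\le Cd\,r^{2d}\max_{j\le t}|w(j)|.
$$

**Proof.** By causality we may set $w$ to zero after the time of interest. So it is enough to prove the bound with $W:=\|w\|_\infty$ in place of the maximum.

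The definition of $\kappa$ gives
$$
\kappa\,[M(t-\tau-2L)+W]\le(d+1)W .
$$
By Propositions 2 and 3, every prediction error in (11) is therefore at most $\eta:=Cd\,r^{2d}W$. Hence, at every update time,
$$
\|x(t+j)\|\le c_2\alpha^jM(t)+\eta,\qquad 0\le j\le L.
$$
Taking $j=L$ and using (9) gives $\|\hat x_{t+L}(t+L)\|\le\frac14M(t)+2\eta$. Since $y(s)$ is the first entry of $x(s-\tau+1)$, we also have $\epsilon Y(t-L)\le\frac14M(t)+\eta$. Thus
$$
M(t+L)\le\max\{M(t),\ \tfrac14M(t)+2\eta\}.
$$
By induction $M\le3\eta$, and the bounds on $x$ and $u$ complete the proof. $\square$

## IV. The Main Results

### A. The Noise Gain

**Theorem 1.** *Suppose that Assumption 1 holds, and let $r>\max\{1,\rho\}$.*

*(i) For each $\lambda<1$ sufficiently close to one there is a constant $c$ with the following property. For every $d$ there is a controller such that, for all $\theta\in\mathcal S$, $\tau\in\{1,\dots,d\}$ and $w$,*
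$$
|y(t)|+|u(t)|\le c\,r^{2d}\max_{0\le j\le t}\lambda^{(t-j)/d}|w(j)|,\qquad t\ge0. \tag{14}
$$

*(ii) For each $\lambda\in(\underline\lambda,1)$ there is a constant $c$ with the following property. For every $d$ there is a controller such that, for $\tau=d$ and all $\theta\in\mathcal S$ and $w$,*
$$
|y(t)|+|u(t)|\le c\,(r/\lambda)^{2d}\max_{0\le j\le t}\lambda^{t-j}|w(j)|,\qquad t\ge0.
$$

**Remark 2.** Replacing the maximum by a sum gives a convolution bound. In particular, (14) bounds the gain in every $p$-norm by $Cd\,r^{2d}$. By Section II-A, an initial condition adds the term $Cr^{2d}\lambda^{t/d}\|x_0\|$ to (14).

**Proof.** (i) Choose $r_1\in(\max\{1,\rho\},r)$, and let $\lambda\in(\underline\lambda,1)$ satisfy $\rho/\lambda<r_1$. Put $\nu:=\lambda^{1/d}$. The signals $\nu^{-t}y(t)$, $\nu^{-t}u(t)$ and $\nu^{-t}w(t)$ satisfy (1) with coefficients $\nu^{-i}a_i$ and $\nu^{-\tau-i}b_i$. These belong to
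$$
\mathcal S':=\big\{(q^{-i}a_i,\ hq^{-i}b_i):\ \theta\in\mathcal S,\ q\in[\lambda,1],\ h\in[1,1/\lambda]\big\}.
$$
This set does not depend on $d$. It satisfies Assumption 1, and its poles have magnitude at most $\rho/\lambda$.

Apply the controller of Section II, designed for $\mathcal S'$ and $r_1$, to the weighted signals. Since $d\,r_1^{2d}\le Cr^{2d}$, Proposition 4 gives (14).

(ii) Use the signals $\lambda^{-t}y(t)$, $\lambda^{-t-d}u(t)$ and $\lambda^{-t}w(t)$ instead. The coefficients become $\lambda^{-i}a_i$ and $\lambda^{-i}b_i$, and again form a set satisfying Assumption 1. Apply Proposition 4 with $r_1/\lambda$ in place of $r$. $\square$

The next result shows that the exponent $2d$ is the right one.

**Theorem 2.** *Suppose that Assumption 1 holds and $\rho>1$.*

*(i) There is a constant $c>0$ such that $\gamma_d\ge c\rho^{2d}$ for all $d$. Hence*
$$
\lim_{d\to\infty}\gamma_d^{1/d}=\rho^2 .
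$$

*(ii) Suppose that two plants in $\mathcal S$ share a pole $p$, with $|p|>1$, at which the ratio of their transfer functions is not one. Then there is a constant $c>0$ such that $\gamma_d^\circ\ge c|p|^{2d}$ for all $d$.*

*(iii) If $\mathcal S$ is the closure of its interior, then $(\gamma_d^\circ)^{1/d}\to\rho^2$.*

**Proof.** Since $y(0)=w(0)$, every gain is at least one. So it is enough to consider large $d$.

We begin with (ii). Call the two plants $(A_1,B_1)$ and $(A_2,B_2)$. Write $A_i=A_0\tilde A_i$, where $A_0$ is the greatest common divisor of $A_1$ and $A_2$, normalized to have constant coefficient one. Put
$$
D:=\tilde A_1B_2-\tilde A_2B_1.
$$
By Assumption 1, neither $B_i$ has a zero at $p$. At most one $\tilde A_i$ does. The hypothesis therefore gives $D(p^{-1})\ne0$.

Fix any controller, and let the disturbance for plant $i$ be the impulse response of $\tilde A_i$. With $f_0$ the impulse response of $1/A_0$, the outputs are
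$$
y_i=f_0+z^{-d}\frac{B_i}{A_i}u_i .
$$
They agree before time $d$, so the inputs do as well. It follows that
$$
Df_0(t)=\tilde A_1B_2\,y_1(t)-\tilde A_2B_1\,y_2(t),\qquad t<2d .
$$
Apply the polynomial $A_0/(1-pz^{-1})$ to both sides and take $t=2d-1$. The left side becomes $D(p^{-1})p^{2d-1}$. The right side is a fixed finite linear combination of recent values of $y_1$ and $y_2$. So one of those values has magnitude at least $c|p|^{2d}$. The two disturbances do not depend on $d$, which proves (ii).

For (i), take a plant with a pole $p$ of magnitude $\rho$, and give it the delays $d-1$ and $d$. These are the plants $(A,B)$ and $(A,z^{-1}B)$, each with delay $d-1$. Here $D=(z^{-1}-1)B$ has no zero at $p$, so the same argument applies. The limit follows from Theorem 1.

For (iii), choose an interior point of $\mathcal S$ with a pole whose magnitude is close to $\rho$. Obtain a second plant by multiplying $B$ by a number slightly larger than one. Now use (ii) and Theorem 1. $\square$

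**Remark 3.** The disturbances in this proof are supported on $[0,N]$, so the lower bounds hold in every $p$-norm. The large output occurs within a bounded distance of time $2d$. Hence, under the hypothesis of (iii), the exponent in Theorem 1(ii) is optimal for each $\lambda$.

### B. Parameter Drift and Unmodelled Dynamics

Now suppose that the actual plant is
$$
A_{\theta(t)}y(t)=B_{\theta(t)}u(t-\tau)+v(t)+w(t), \tag{15}
$$
with $\theta(t)\in\mathcal S$ and a constant delay $\tau\le d$. Fix $\beta\in(0,1)$. We say that the perturbation has *size $\mu$* if, for all $t$,
$$
\begin{aligned}
\|\theta(t+1)-\theta(t)\|&\le\mu,\\
|v(t)|&\le\mu\max_{s\le t}\beta^{t-s}\big(|y(s-1)|+|u(s-\tau)|\big).
\end{aligned} \tag{16}
$$
Let $\mu_d$ be the supremum of the sizes for which some controller has a finite worst-case gain. A small gain argument based on (14) would only cover sizes of about $\rho^{-2d}$. In fact, the same controller tolerates much more.

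**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) Use the controller of Theorem 1(i), with $\lambda\ge\beta$. There is a constant $\bar c>0$, independent of $d$, such that (14) holds for every perturbation of size $\bar c\,r^{-d}$, with $c\,r^{2d}$ replaced by another constant depending on $d$.*

*(ii) Suppose that $\theta\in\mathcal S$ has a pole $p$ with $|p|>1$, and that $\theta(t)\equiv\theta$ and $\tau=d$ are known. Let $w$ be a unit impulse. For every controller, some $v$ satisfying $|v(t)|\le C|p|^{-d}|y(t-1)|$ makes $y$ unbounded.*

*Consequently, if $\rho>1$ then $\lim_{d\to\infty}\mu_d^{1/d}=1/\rho$.*

**Proof.** Part (i) is proven in the Appendix.

For (ii), let $j$ attain the maximum in (4) and put $\mu:=2/|f(j)|$. Starting from a time $t$, set $v(t+1)=\pm\mu y(t)$, and set $v=0$ for the next $j$ steps. Since $j<d$, all inputs which affect $y(t+1+j)$ have been chosen by time $t$. Hence one of the two signs gives $|y(t+1+j)|\ge2|y(t)|$. Start from $y(0)=1$ and repeat. $\square$

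**Remark 4.** The perturbation in (ii) amounts to changing $a_1$ by $\mp\mu$ for one step. So if $\mathcal S$ is the closure of its interior, then the rate $1/\rho$ is also optimal for drift alone. This remains true if the controller is told the current parameters.

### C. Tracking

For minimum phase plants, asymptotic tracking can be added without changing the exponent of the gain. Let the reference $y^*$ be known $d$ steps ahead, with $y^*(t)=0$ for $t<d$.

**Corollary 1.** *Suppose that Assumption 1 holds and that every admissible $B$ has all its zeros in the open unit disk. Then the controller of Theorem 1(i) can be modified so that (14) holds with $|w(j)|+|y^*(j+d)|$ in place of $|w(j)|$, and so that $y-y^*$ decays exponentially whenever $w$ is eventually zero.*

**Proof.** See the Appendix. $\square$

## V. An Example

We now examine the controller of [7] on the family
$$
y(t)=2y(t-1)+bu(t-d)+w(t),\qquad b\in[1,2],
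$$
with $d\ge2$ known and $y^*=0$. By Theorems 1 and 2(ii), the optimal gain is $4^{d+o(d)}$.

That controller uses the regressor $\phi(t)=[\,y(t)\ u(t)\cdots u(t-d+1)\,]^T$, whose parameter vector is $(2^d,b,2b,\dots,2^{d-1}b)$. It makes an ideal projection step and then projects onto a convex set. We use the set suggested in [7], namely the convex hull of the admissible vectors. Here this is a line segment.

Put $\psi(t):=\sum_{i=0}^{d-1}2^iu(t-i)$ and $h:=(4^d-1)/3$. The control law is
$$
2^dy(t)+\hat b(t)\psi(t)=0. \tag{17}
$$
The estimate $\hat b(t+d)$ is the point of $[1,2]$ nearest to
$$
\hat b(t+d-1)+\frac{\psi(t)\big[y(t+d)-2^dy(t)-\hat b(t+d-1)\psi(t)\big]}{h\|\phi(t)\|_2^2}. \tag{18}
$$
The update is skipped if $\phi(t)=0$. It may also be skipped if the bracket is too large to be explained by a parameter error, which cannot happen when the bracket is free of noise.

**Proposition 5.** *Let $b=1$ and let the initial estimate be $2$. Let $w(0)=1$, $w(1)=-2$, and $w=0$ otherwise. Then*
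$$
\|y\|_\infty\ge(2^d/3)^{4^d/8}.
$$

**Proof.** We have $y(0)=1$, $y(1)=\dots=y(d-1)=0$ and $y(d)=u(0)=\psi(0)=-2^{d-1}$. The first possible update is at time $d$. Its increment is positive, so $\hat b(d)=2$.

For $t\ge1$ we have $y(t+d)=2^dy(t)+\psi(t)$. Together with (17), this shows that $y$ and $\psi$ vanish except at multiples of $d$. Hence $\hat b$ changes only at those times.

Put $\xi_k:=\hat b(kd)-1$, so that $\xi_1=1$. For $k\ge1$,
$$
u(kd)=y(kd+d)=-\xi_k\psi(kd)=\frac{2^d\xi_k}{1+\xi_k}\,y(kd).
$$
In particular, $\|\phi(kd)\|_2\ge|\xi_k\psi(kd)|$. Equation (18) gives
$$
\xi_{k+1}=\xi_k\Big(1-\frac{\psi(kd)^2}{h\|\phi(kd)\|_2^2}\Big),
$$
where the factor lies in $[0,1]$ by the Cauchy–Schwarz inequality. Therefore $\xi_{k+1}^2\ge\xi_k^2-2/h$.

It follows that $\xi_k\ge\frac12$ for $1\le k\le4^d/8$. At each of these steps $|y|$ grows by a factor of at least $2^d/3$. $\square$

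Already for $d=5$ the peak exceeds $10^{130}$. This is consistent with [7], whose constant is allowed to depend on $d$. We make no claim about other choices of the convex set.

## VI. Summary and Conclusions

Under Assumption 1, with $\rho>1$ and an unknown delay of at most $d$, the optimal adaptive noise gain is $\rho^{2d+o(d)}$. The optimal margin against the perturbations (16) is $\rho^{-d+o(d)}$. A single controller attains both rates and satisfies a linear-like convolution bound. The example shows that a controller can satisfy such a bound and still be very far from optimal.

Our results identify exponents only. The constants have not been optimized and can be large, and the gain in Theorem 3(i) is not claimed to be of order $r^{2d}$. It remains open whether the subexponential factors can be made polynomial. For a known delay, the exponent is also open for general parameter sets with empty interior.

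## VII. Appendix

**Proof of Theorem 3(i).** We work with the weighted signals and the set $\mathcal S'$ from the proof of Theorem 1(i), and keep the same symbols. Put $\mu:=\bar c\,r^{-d}\le1$, $W:=\|w\|_\infty$ and
$$
Z(t):=\max_{s\le t}\max\{|y(s-1)|,\ |u(s-\tau)|\}.
$$
The weighted parameters drift by at most $C\mu$ per step, and $|v(t)|\le C\mu Z(t)$. By causality it is enough to bound the signals by a constant times $W$.

Put $\bar\mu:=d^2\sigma^d\mu$. Since $\sigma<r$, we can make $\bar\mu$ as small as we wish, uniformly in $d$, by choosing $\bar c$ small.

**Step 1: A crude bound.** For an update time $t$, define
$$
U(t):=\max\Big\{M(t),\ \max_{0\le j\le L}\|x(t+j)\|\Big\}.
$$
The outputs up to time $t-4L$ and the inputs before time $t-L$ are at most $CM(t-2L)$. Each further step of the plant or controller multiplies the largest of $W$, $M$ and the signals so far by at most a constant depending on $d$. So there is a constant $\Gamma$, depending on $d$, with
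$$
U(t)\le\Gamma\,[M(t-2L)+W]. \tag{19}
$$

If $M\le W/\mu$ at all times, we are done. Otherwise, let $t_1$ be the first update time with $M(t_1)>W/\mu$. Let $T\ge2d+8L$ be a multiple of $L$. For $i\ge1$ define
$$
g_i:=\sup\Big\{\frac{U(t)}{M(t-2L)}:\ t\ge t_1+iT\text{ an update time}\Big\}.
$$
Then $1\le g_i\le2\Gamma$.

**Step 2: The size of the equivalent disturbance.** We claim that
$$
Z(s+\tau)\le Cg_iM(s-2L),\qquad s\ge t_1+iT+d+6L.
$$
The left side is the largest of $|y(k+\tau-1)|$ and $|u(k)|$ over $k\le s$. The terms with $k\ge t_1+iT$ are covered by the definition of $g_i$. The earlier terms are at most $CM(s-2L)$, by (7) and (8). This proves the claim.

Now take an update time $t\ge t_1+(i+1)T-2L$, and apply Proposition 2 with the parameters frozen at $\theta(t)$. On the relevant window, the equivalent disturbance at time $s$ is at most $W+Cd\mu Z(s)$. Since $W<\mu M(t_1)$, the claim gives
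$$
\sigma^d\kappa\le C\bar\mu g_i,\qquad \sigma^dW_+\le C\bar\mu g_iM(t-2L). \tag{20}
$$

**Step 3: The ratios $g_i$ contract.** Let $t\ge t_1+(i+1)T$ be an update time, and put $J:=(1+\bar\mu g_i)M(t-2L)$.

Running (15) for $2L$ steps from time $t-4L$ gives $Y(t-2L)\le CM(t-2L)$. Hence, for $t'\in\{t-2L,t-L,t\}$ and $0\le j\le L$,
$$
E(t',j)\le C\sigma^dM(t-2L)+CM(t'+j-1).
$$
Use (20) on the first term and $\kappa\le1$ on the second. Then (11) becomes
$$
\|x(t'+j)-\hat x_{t'}(t'+j)\|\le CJ+CM(t'+j-1).
$$

Taking $(t',j)=(t-2L,L)$ and using (8) gives $\|x(t-L)\|\le CJ$. Taking $(t',j)=(t-L,0)$ and using (7) then gives $M(t-L)\le CJ$. Repeating these two steps gives $M(t)\le CJ$. Finally, $t'=t$ gives $U(t)\le CJ$. We conclude that
$$
g_{i+1}\le C(1+\bar\mu g_i).
$$
Choose $\bar c$ so that $C\bar\mu\le\frac12$. Then $g_{i_0}\le3C$ for an index $i_0$ which depends only on $\Gamma$ and $C$.

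**Step 4: The amplitude stops growing.** Put $t_2:=t_1+(i_0+1)T$. We always have $E(t,L)\le C\sigma^dM(t)$. So by (20), at update times $t\ge t_2$ the errors in (11) are at most $C\bar\mu M(t)$. After reducing $\bar c$ if necessary, they are at most $M(t)/8$.

By (8) and (9), for these times,
$$
\|\hat x_{t+L}(t+L)\|\le\tfrac14M(t)+\tfrac18M(t)+\tfrac18M(t+L)\le\tfrac12M(t+L).
$$
If $t\ge t_2+T$, we also have $\epsilon|y(s)|\le\frac12M(t)$ for $t-2L<s\le t-L$. Then (7) forces $M(t+L)=M(t)$.

Thus $M$ is constant from time $t_2+T$ onward. Since $M(t_1-L)\le W/\mu$, a bounded number of applications of (19) bounds $M$ by a constant times $W$. One more application bounds the signals. $\square$

**Proof of Corollary 1.** Take $\lambda$ larger than the magnitudes of the zeros of every admissible $B$. Put $\nu:=\lambda^{1/d}$ and $V(t):=\max_{j\le t}\nu^{t-j}|y^*(j+d)|$.

Apply $u=\tilde u+u^*$, where $\tilde u$ is produced by the controller of Theorem 1(i) acting on $y-y^*$. The pair $(y-y^*,\tilde u)$ satisfies (1) with the disturbance
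$$
\tilde w(t):=w(t)+Bu^*(t-\tau)-Ay^*(t).
$$
At each time $t$, let $(\check\theta,\check\tau)$ be a least squares fit, as in (5), to the last $d+3N+1$ equations for $(y,u)$. Set
$$
u^*(t):=\Big(\frac{\check A}{\check B}\,y^*\Big)(t+\check\tau)+\zeta(t).
$$

The signal $\zeta$ is zero before the first time $t_1$ with $y^*(t_1+d)\ne0$. From then on, choose $|\zeta(t)|\le\nu^{t-t_1}|y^*(t_1+d)|$ so that the Hankel matrix $[u(t-i-j)]_{0\le i,j<k}$ is non-singular whenever $k\le d+2N+1$ and $t-2k+2\ge t_1$. Each determinant is affine in $u(t)$, and its slope is either one or an earlier determinant of this kind. So only finitely many values of $\zeta(t)$ are excluded.

The filters $\check A/\check B$ decay uniformly at a rate faster than $\lambda$. Hence $|u^*(t)|\le CV(t)$ and $|\tilde w(t)|\le|w(t)|+CV(t)$. Theorem 1 now gives the stated bound.

Suppose that $w$ is eventually zero. If $y^*\equiv0$, there is nothing more to prove. Otherwise, for large $t$ the fit has zero residual. By (12), the polynomial $\Delta$ associated with the fit annihilates $u$ at the last $d+2N+1$ times. The Hankel condition forces $\Delta=0$, so the fit has the true delay and transfer function.

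Therefore $\tilde w(t)=B\zeta(t-\tau)=O(\nu^t)$ for large $t$, and (14) gives $y(t)-y^*(t)=O(\nu^t)$. This last conclusion relies on the data being exact once the disturbance has ended. $\square$
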